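# When is belief propagation accurate for data association?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is widely used to approximate marginal association probabilities in tracking. This paper asks how large its error is when the measurements are generated by the model that the tracker assumes. The answer is governed by one number, which is computed from pairs of tracks before the scan arrives. If missed detection probabilities are bounded away from zero, then the expected errors per target in the marginals and in the log-likelihood both vanish if and only if this number does. The bounds are non-asymptotic, and hold for arbitrary likelihoods, any number of targets and arbitrarily light clutter.

## I. Introduction

Many multi-target trackers obtain their association probabilities from BP [1], [2]. Williams and Lau [1] proved that the iteration converges when missed detections and false alarms are both possible. They observed small errors in simulation, and left accuracy guarantees as future work.

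The general guarantees now available take the association weights as given. The Bethe approximation underlying BP is a lower bound on the normalising constant [3], [4]. For an $n\times n$ permanent it is within a factor $2^{n/2}$ [5], which improves to $2^{2n/g}$ on graphs of girth $g$ [6]. For marginals, correlation decay [7] gives accuracy when the girth is large compared with the square root of the total weight at a node. None of these results shows that the error is small in a typical tracking problem. With Gaussian likelihoods the graph is complete bipartite, and the weights grow without bound as the clutter decreases.

Association weights have additional structure, since they are likelihood ratios evaluated at random measurements. We therefore ask: *for which configurations of tracks is BP accurate on the data that those tracks generate?*

Let $g_i$ be the measurement intensity of target $i\in\{1,\dots,n\}$, and let $\lambda$ be the clutter intensity. Define

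$$
A_{il}=\int\frac{g_i(z)g_l(z)}{\lambda(z)+\sum_k g_k(z)}\,dz,\qquad \alpha=\frac1n\sum_{i=1}^n\max_{l\ne i}A_{il}.\tag{1}
$$

Thus $\alpha\in[0,1]$ is the average confusion between a target and its single strongest rival. We show that $\alpha$ answers the question.

### A. Contributions

Suppose that each target is missed with probability at least $\theta>0$. We establish the following.

- **A guarantee.** The expected $\ell_1$ error of the BP marginals is at most $23\,\theta^{-1}\alpha^{1/4}\sqrt{\log(25/\alpha)}$ per target. No assumption is made on girth, degree or the size of the weights. A similar bound holds for the log-likelihood (Theorems 1 and 2).
- **A converse.** The two errors cannot both be small unless $\alpha$ is small. With bounded weights, this is true of the marginal error alone (Theorem 3).
- **A consequence for Gaussian tracks.** At random Gaussian positions in $d$ dimensions, the errors are exponentially small in $\min(d,\log n)$, uniformly over target spacing and clutter (Corollary 2).

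To our knowledge, no necessary and sufficient criterion was previously known. We do not claim that the exponents are optimal, and the constants are too large to certify small numerical examples.

### B. Outline of paper

Section II states the model and collects standard facts. Section III proves the guarantee and its converse. Section IV relates them to earlier work, and Section V treats Gaussian tracks.

## II. Background

### A. Data association model

We use the single-scan model of [1] with $n\ge2$ targets. Target $i$ independently produces one measurement in $\mathbb R^d$ with sub-probability density $g_i$, which incorporates existence and detection. It produces none with probability $u_i=1-\int g_i\ge\theta$. False alarms and new targets form an independent Poisson process with integrable intensity $\lambda>0$. The tracker observes the union $Z=\{z_1,\dots,z_m\}$. Write

$$
G=\sum_i g_i,\qquad \Lambda=\lambda+G,\qquad h_i=g_i/u_i .
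$$

From here on, $i,l$ index targets and $j,k$ index measurements. An association event is a matching $M$ in the bipartite graph with edge set $E=\{(i,j):g_i(z_j)>0\}$. Its posterior probability is proportional to $\prod_{e\in M}w_e$, where $w_{ij}=h_i(z_j)/\lambda(z_j)$. The exact marginals are $p_e=\mathbb P(e\in M\mid Z)$.

The set density of $Z$ is $e^{-\int\lambda}(\prod_iu_i)L(Z)$, where

$$
L(Z)=\sum_M\prod_{(i,j)\in M}h_i(z_j)\prod_{j\text{ unmatched}}\lambda(z_j)>0 .
$$

Writing out the set integral gives the standard Georgii–Nguyen–Zessin identity: for $\zeta\ge0$,

$$
\mathbb E\sum_{z\in Z}\zeta(z,Z\setminus z)=\mathbb E\int\zeta(z,Z)\frac{L(Z\cup z)}{L(Z)}\,dz.\tag{2}
$$

If $\alpha=0$, the graph is almost surely a forest and BP is exact. We therefore assume that $\alpha>0$.

### B. Belief propagation

For $x\in\mathbb R^E$, put $x_{i0}=1-\sum_jx_{ij}$ and $x_{0j}=1-\sum_ix_{ij}$. At a node $v$ of either type, we write this quantity as $x_{v0}$. Let $\mathcal P$ be the polytope on which all $x_e$ and $x_{v0}$ are non-negative. It is the convex hull of the matchings.

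For any positive weights on $E$, the updates

$$
\mu_{i\to j}=\frac{w_{ij}}{1+\sum_{k\ne j}w_{ik}\nu_{k\to i}},\qquad \nu_{j\to i}=\frac1{1+\sum_{l\ne i}\mu_{l\to j}}
$$

converge to a unique fixed point [1, Theorem 1]. The resulting beliefs $b_{ij}=\mu_{i\to j}\nu_{j\to i}/(1+\mu_{i\to j}\nu_{j\to i})$ lie in the interior of $\mathcal P$. They satisfy $b_{ij}=w_{ij}\nu_{j\to i}b_{i0}$ and $1-b_{ij}=b_{0j}/\nu_{j\to i}$, so

$$
b_{ij}(1-b_{ij})=w_{ij}b_{i0}b_{0j}.\tag{3}
$$

The Bethe entropy and objective are

$$
H_B(x)=\sum_e\big[-x_e\log x_e+(1-x_e)\log(1-x_e)\big]-\sum_vx_{v0}\log x_{v0},
$$

$$
F(x)=\sum_{(i,j)\in E}x_{ij}\log h_i(z_j)+\sum_jx_{0j}\log\lambda(z_j)+H_B(x).
$$

Equation (3) says that $\nabla F(b)=0$. Since $H_B$ is concave ([8], [4]; see also Lemma 5), $b$ maximises $F$. The value $F(b)$ is the BP estimate of $\log L$. The two errors that we study are

$$
\mathsf{Err}=\frac1n\mathbb E\|p-b\|_1,\qquad \mathsf{Gap}=\frac1n\mathbb E\big[\log L(Z)-F(b)\big].
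$$

The average maximum error used in the experiments of [1] is at most $\mathsf{Err}$.

### C. Pairs of matchings

The next lemma collects consequences of the exchange argument of Heilmann and Lieb [9]. Fix any positive weights. Let $M,M'$ be independent draws from the corresponding distribution, with marginals $p$, and let $m_v$ indicate that $v$ is unmatched. The residual of the exact marginals in (3) is

$$
\gamma_{ij}=p_{ij}(1-p_{ij})-w_{ij}p_{i0}p_{0j}.\tag{4}
$$

**Lemma 1.** *Let $e=(i,j)\in E$.*

*(a) The residual $\gamma_e$ is the probability that $e\in M\setminus M'$ and $e$ lies on a cycle of $M\triangle M'$. In particular, $0\le\gamma_e\le p_e$.*

*(b) If $a_k\in[0,1]$ for each measurement $k$, then $|\mathrm{Cov}(1_{e\in M},\sum_ka_km_k)|\le w_ep_{i0}p_{0j}$.*

*(c) For every target $i$ and measurement $k$, $\mathrm{Cov}(m_i,m_k)\ge0$. For distinct targets, $c_{il}=-\mathrm{Cov}(m_i,m_l)$ satisfies $c_{il}\ge0$ and $\sum_{l\ne i}c_{il}\le1/4$.*

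*Proof.* The components of $M\triangle M'$ are alternating paths and cycles. Exchanging the two matchings on a component preserves the probability of the pair.

(a) Suppose that $e\in M\setminus M'$ lies on a path. Delete $e$, and exchange the matchings on the remaining piece that contains $j$. This gives a pair $(N,N')$ with $i$ unmatched in $N$ and $j$ unmatched in $N'$.

In any such pair, $i$ and $j$ lie in different components. Indeed, a path between them would have odd length, so its end edges would belong to the same matching. The operation is therefore invertible, and it divides the weight by $w_e$. Hence the path case has probability $w_ep_{i0}p_{0j}$. Subtracting this from $p_e(1-p_e)$ proves (a).

(b) We use $\mathrm{Cov}(X,Y)=\frac12\mathbb E[(X(M)-X(M'))(Y(M)-Y(M'))]$. For the statistics in question, each difference is a sum over components. Cross terms between distinct components cancel by the exchange symmetry.

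A cycle contributes nothing to the difference in $\sum_k a_km_k$. A path contributes at most one in absolute value, because two measurement endpoints have opposite signs. The covariance is thus bounded by half the probability that $e$ lies on a path, which is $w_ep_{i0}p_{0j}$.

(c) By the same formula, the covariance of two unmatched indicators is $\pm\frac12$ times the probability that the nodes are the ends of one path. The sign is positive for nodes on opposite sides and negative for nodes on the same side. Node $i$ is the end of a path with probability $2p_{i0}(1-p_{i0})\le1/2$, which gives the bound on the sum. ∎

## III. Accuracy of belief propagation data association

Section III-A relates the error in the Bethe entropy to the residuals $\gamma_e$, and Section III-B bounds their expected sum in terms of $\alpha$. Section III-C integrates this bound along a family of trackers that overestimate the clutter, which controls the likelihood. Section III-D passes from the likelihood to the marginals. Section III-E proves the converse, and Section III-F interprets the criterion.

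### A. The entropy defect

We use standard facts about exponential families [10, Ch. 3]. The map from positive weights to exact marginals is a diffeomorphism onto the interior of $\mathcal P$. If the weights $w$ have marginals $x$, then the entropy $H(x)$ of their distribution satisfies $\partial H/\partial x_e=-\log w_e$. The log normalising constant for $w$ is the maximum of $\sum_ey_e\log w_e+H(y)$, attained at $y=x$.

Define $\Gamma=H-H_B$. Let $\phi(t)=t(1-\log t)$ on $[0,1]$ and $\phi(t)=1$ for $t\ge1$. This function is concave and non-decreasing.

**Lemma 2.** *Let $x,y$ be interior points of $\mathcal P$. Let $w$ and $\gamma$ be the weights and residuals whose exact marginals are $x$. Then*

$$
\delta_{ij}:=\frac{\partial\Gamma}{\partial x_{ij}}=\log\frac{x_{ij}(1-x_{ij})}{w_{ij}x_{i0}x_{0j}}=\log\Big(1+\frac{\gamma_{ij}}{w_{ij}x_{i0}x_{0j}}\Big)\ge0.\tag{5}
$$

*Moreover, $0\le\Gamma\le n$, and*

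$$
\Gamma(x)-\Gamma(y)\le n\,\phi(\|x-y\|_1/n).\tag{6}
$$

*Proof.* Differentiation and Lemma 1(a) give (5). Since $\Gamma(x)\to0$ as $x\to0$, it follows that $\Gamma\ge0$.

Next, $x_{ij}=w_{ij}\mathbb P(i,j\text{ both unmatched})\le w_{ij}x_{0j}$, so $\delta_{ij}\le\log(1/x_{i0})$. Let $\Delta_i=\sum_j(x_{ij}-y_{ij})_+$. At parameter $s\in[0,1]$ on the segment from $x$ to the coordinatewise minimum $x\wedge y$, target $i$ is unmatched with probability at least $s\Delta_i$. Therefore

$$
\Gamma(x)-\Gamma(y)\le\Gamma(x)-\Gamma(x\wedge y)\le\sum_i\int_0^1\Delta_i\log\frac1{s\Delta_i}\,ds=\sum_i\phi(\Delta_i).
$$

Jensen's inequality gives (6), and letting $y\to0$ gives $\Gamma\le n$. ∎

We have $\log L=F(p)+\Gamma(p)\ge F(b)+\Gamma(b)$ and $F(b)\ge F(p)$. Consequently,

$$
0\le\Gamma(b)\le\log L-F(b)\le\Gamma(p).\tag{7}
$$

### B. Bound on the residuals

Consider a tracker that assumes the clutter intensity

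$$
\lambda_t=\lambda+tG\quad(0\le t\le1),\qquad \lambda_t=t\Lambda\quad(t\ge1).
$$

Write $L_t,F_t,p^t,\gamma^t,c^t$ for the quantities it computes. The data $Z$ always come from the true model, $t=0$.

The function $e^{-\int\lambda_t}(\prod_iu_i)L_t$ is also a set density. For $t\le1$ this gives $\mathbb E[L_t/L]=e^{t\int G}$, and so

$$
\mathbb E\log(L_t/L)\le tn\qquad(0\le t\le1).\tag{8}
$$

For fixed data, the derivative in $t$ of the posterior mean of a statistic $X(M)$ is

$$
\mathrm{Cov}\Big(X,\sum_ja_jm_j\Big),\qquad a_j=\partial_t\log\lambda_t(z_j)\in[0,1/t].\tag{9}
$$

The next lemma explains why a pairwise quantity controls cycles of every length. Removing one measurement opens a cycle into a path between two targets $i,l$. Each target ends at most one path, and $A_{il}$ governs the rate at which a random measurement closes it.

**Lemma 3.** *Let $\beta=\sqrt\alpha/\theta$, and suppose that $\beta\le1$. Then*

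$$
\mathbb E\sum_e\gamma^t_e\le\begin{cases}3\beta n/2,&0\le t\le1,\\ \beta^2n/(4t),&t\ge1.\end{cases}
$$

*Proof.* Fix $z=z_j$ and $Y=Z\setminus z$. Splitting according to the origin of $z$ gives

$$
\pi_t(z|Y):=\frac{L_t(Y\cup z)}{L_t(Y)}=\lambda_t(z)+\sum_lh_l(z)p^t_{l0}(Y).\tag{10}
$$

With $h_l$ and $\lambda_t$ evaluated at $z$, the same splitting gives $p^t_{ij}(Z)=h_ip^t_{i0}(Y)/\pi_t$ and $p^t_{0j}(Z)=\lambda_t/\pi_t$, as well as

$$
p^t_{i0}(Z)=\frac1{\pi_t}\Big[\lambda_tp^t_{i0}(Y)+\sum_{l\ne i}h_l\big(p^t_{i0}(Y)p^t_{l0}(Y)-c^t_{il}(Y)\big)\Big].
$$

Substituting into (4) with $w_{ij}=h_i/\lambda_t$, we obtain

$$
\sum_i\gamma^t_{ij}=\frac{C_t(z|Y)}{\pi_t(z|Y)^2},\qquad C_t(z|Y)=\sum_{i}\sum_{l\ne i}h_i(z)h_l(z)c^t_{il}(Y).
$$

By (2),

$$
\mathbb E\sum_e\gamma^t_e=\mathbb E\int\frac{\pi_0(z|Z)\,C_t(z|Z)}{\pi_t(z|Z)^2}\,dz.\tag{11}
$$

We bound the integral for each $Z$ using three facts. First, $\pi_0\le\pi_t$, by (9), (10) and Lemma 1(c). Second, $C_t\le\pi_t^2$, because $c^t_{il}\le p^t_{i0}p^t_{l0}$. Third, by Lemma 1(c),

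$$
\int\frac{C_t}{\Lambda}\,dz=\sum_i\sum_{l\ne i}\frac{c^t_{il}A_{il}}{u_iu_l}\le\frac{\beta^2n}4 .
$$

For $t\ge1$ we have $\pi_t\ge t\Lambda$. The integrand in (11) is then at most $C_t/(t\Lambda)$, which proves the second bound.

For $t\le1$, the region where $\pi_t\ge\beta\Lambda/2$ contributes at most $\beta n/2$ by the same argument. Elsewhere $\lambda\le\pi_t<\Lambda/2$, so $\Lambda<2G$. There the integrand is at most $\pi_0\le\beta G$, whose integral is at most $\beta n$. ∎

### C. Bound on the likelihood error

For very small $t$ we need a sensitivity estimate. It is a form of the square-root correlation decay rate of [7], and requires a bound at the measurement nodes only. For an induced subgraph $K$, let $p(K)$ denote its exact marginals, extended by zero to absent edges.

**Lemma 4.** *If $\sum_iw_{ij}\le W$ for every measurement $j$, then $\|p(K)-p(K-j)\|_1\le1+\sqrt{1+W}$ for every $K$ and every measurement $j\in K$.*

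*Proof.* Put $T(K,v)=\|p(K)-p(K-v)\|_1$. Let $T$ be its maximum over all $K$ and all measurements $v\in K$. Conditioning on the partner of a node $v$ gives

$$
T(K,v)\le\sum_{v'}p_{vv'}(K)\,[1+T(K-v,v')].
$$

Let $r=p_{0j}(K)$ and $r_i=p_{i0}(K-j)$, so that $p_{ij}(K)=rw_{ij}r_i$. Applying the inequality twice gives $T(K,j)\le2+T\sum_ip_{ij}(K)(1-r_i)$.

By Cauchy–Schwarz, $r\sum_iw_{ij}r_i^2\ge(1-r)^2/(rW)$. Hence

$$
1-\sum_ip_{ij}(K)(1-r_i)\ge r+\frac{(1-r)^2}{rW}\ge\frac2{1+\sqrt{1+W}},
$$

where the last step minimises over $r>0$. Maximising over $(K,j)$ and rearranging proves the claim. ∎

**Theorem 1.** *For every model as in Section II-A,*

$$
0\le\mathsf{Gap}\le\frac1n\mathbb E\,\Gamma(p)\le\frac{2\sqrt\alpha}\theta\log\frac{25}\alpha .
$$

*Proof.* By (7), only the last inequality requires proof. Since $\Gamma\le n$, we may assume that $\beta\le1$. Set $t_0=\theta\beta^2/25$.

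By (9) and Lemma 1(b), $|dp^t_{ij}/dt|\le w^t_{ij}p^t_{i0}p^t_{0j}/t$, where $w^t_{ij}=h_i(z_j)/\lambda_t(z_j)$. Combining this with (5) and $\log(1+a)\le a$ gives

$$
\Big|\frac{d}{dt}\Gamma(p^t)\Big|\le\frac1t\sum_e\gamma_e^t .
$$

As $t\to\infty$, $p^t\to0$ and $\Gamma(p^t)\to0$. Integrating and applying Lemma 3, we find

$$
\frac1n\mathbb E\,\Gamma(p^{t_0})\le\frac{3\beta}2\log\frac1{t_0}+\frac{\beta^2}4.\tag{12}
$$

For $0<t\le t_0$, Lemma 4 applies with $W=1/(\theta t)\ge1$, and $1+\sqrt{1+W}\le\frac52\sqrt W$. On the full graph $K$, we have $\mathrm{Cov}(1_{e\in M},m_j)=p^t_{0j}\,[p^t_e(K-j)-p^t_e(K)]$. Since $\sum_ja_jp^t_{0j}=\partial_t\log L_t$, (9) yields

$$
\Big\|\frac{dp^t}{dt}\Big\|_1\le\frac5{2\sqrt{\theta t}}\,\partial_t\log L_t .
$$

Integrating by parts and using (8),

$$
\mathbb E\|p-p^{t_0}\|_1\le\frac5{2\sqrt\theta}\Big(n\sqrt{t_0}+\frac12\int_0^{t_0}nt^{-1/2}dt\Big)=5n\sqrt{t_0/\theta}=\beta n .
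$$

By (6) and Jensen's inequality, $\mathbb E\,\Gamma(p)/n$ exceeds the right side of (12) by at most $\phi(\beta)$. Finally, $1/t_0\le25/\alpha$ and $1/\beta\le\alpha^{-1/2}$, so

$$
\frac1n\mathbb E\,\Gamma(p)\le\beta\Big(\frac32\log\frac{25}\alpha+\frac54+\frac12\log\frac1\alpha\Big)\le2\beta\log\frac{25}\alpha .\qquad∎
$$

### D. Bound on the marginal error

Theorem 1 shows that $p$ nearly maximises $F$. This alone does not place $p$ near $b$, because $F$ can be arbitrarily flat in light clutter.

We show that flatness has a consequence that the model rules out. If two distant points nearly maximise $F$, then the extra clutter $tG$ raises the maximum by order $\sqrt t$ per target. By (8), it raises the expected log-likelihood by only order $t$. The first step is a quantitative form of concavity.

**Lemma 5.** *For $x$ in the interior of $\mathcal P$ and $\eta\in\mathbb R^E$,*

$$
-\eta^T\nabla^2H_B(x)\,\eta\ge\frac14\sum_{(i,j)\in E}\frac{x_{i0}\,\eta_{ij}^2}{x_{ij}(1-x_{ij})}.
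$$

*Proof.* Put

$$
\eta_{v0}=-\sum_{e\ni v}\eta_e,\qquad \chi_v=\frac{\eta_{v0}^2}{x_{v0}}+\sum_{e\ni v}\frac{\eta_e^2}{x_e},\qquad \tau_e=\frac{\eta_e^2}{x_e(1-x_e)} .
$$

For $e\ni v$, Cauchy–Schwarz applied to the other terms of $\chi_v$ gives $\chi_v\ge\eta_e^2/x_e+\eta_e^2/(1-x_e)=\tau_e$. It follows that $\sum_{e\ni v}x_e\tau_e\le(1-x_{v0})\chi_v$. Since $\tau_e=\eta_e^2/x_e+x_e\tau_e$, we also have $\sum_{e\ni v}\tau_e\le2\chi_v$.

The left side of the lemma equals

$$
\sum_e\Big(\frac{\eta_e^2}{x_e}-x_e\tau_e\Big)+\sum_v\frac{\eta_{v0}^2}{x_{v0}}\ \ge\ \frac12\sum_v\Big(\chi_v-\sum_{e\ni v}x_e\tau_e\Big)\ \ge\ \frac12\sum_vx_{v0}\chi_v .
$$

Keep only the target nodes, and use $\chi_v\ge\frac12\sum_{e\ni v}\tau_e$. ∎

**Lemma 6.** *For every $Z$, all $x,y\in\mathcal P$ and all $t\in(0,1]$,*

$$
\|x-y\|_1\le\frac4{\sqrt{\theta t}}\Big(2\max_{\mathcal P}F_t-F(x)-F(y)\Big).
$$

*Proof.* We may assume that $D=\|x-y\|_1>0$. Let $\sigma_e=\mathrm{sign}(x_e-y_e)$, and define

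$$
\Phi(t,s)=\max_{x'\in\mathcal P}\big[F_t(x')+s\,\sigma^Tx'\big].
$$

The maximiser $\hat x$ is the BP solution for the weights $\hat w_{ij}=e^{s\sigma_{ij}}h_i(z_j)/\lambda_t(z_j)$. It is interior, so Lemma 5 and the implicit function theorem show that $\Phi$ is smooth for $0\le t\le1$, with

$$
\partial_t\Phi=\sum_j\hat x_{0j}\frac{G(z_j)}{\lambda_t(z_j)},\qquad \partial_s^2\Phi=\sigma^T\big(-\nabla^2H_B(\hat x)\big)^{-1}\sigma .
$$

For $|s|\le1/2$, Lemma 5, equation (3) and $\sum_ih_i\le G/\theta$ give the heat inequality

$$
\partial_s^2\Phi\le4\sum_{(i,j)\in E}\frac{\hat x_{ij}(1-\hat x_{ij})}{\hat x_{i0}}=4\sum_{(i,j)\in E}\hat w_{ij}\hat x_{0j}\le\frac8\theta\,\partial_t\Phi .
$$

Let $V(t,s)=\Phi(t,s)+\Phi(t,-s)-F(x)-F(y)$. Then $\partial_tV\ge\frac\theta8\partial_s^2V$ for $|s|\le 1/2$. Evaluating the two maxima at $x$ and $y$, and using $F_t\ge F$, also gives $V\ge D|s|$.

Put $\rho=\rho(t)=\sqrt{\theta t}/2$. On the compact region $\{0\le t\le1,\ |s|\le\rho(t)\}$, compare $V$ with the continuous function

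$$
U(t,s)=\frac{D(s^2+\rho^2)}{2\rho},\qquad U(0,0)=0 .
$$

Where $|s|=\rho$, we have $U=D|s|\le V$. For $t>0$,

$$
\partial_tU\le\frac{D\theta}{16\rho}<\frac{D\theta}{8\rho}=\frac\theta8\,\partial_s^2U .
$$

If $V-U$ had a negative minimum, it would occur at a point with $t>0$ and $|s|<\rho$. At that point $\partial_t(V-U)\le0$ and $\partial_s^2(V-U)\ge0$. This contradicts $\partial_t(V-U)>\frac\theta8\partial_s^2(V-U)$. Hence $V(t,0)\ge U(t,0)=D\sqrt{\theta t}/4$, as claimed. ∎

**Theorem 2.** *For every model as in Section II-A,*

$$
\mathsf{Err}\le\frac{23}\theta\,\alpha^{1/4}\sqrt{\log(25/\alpha)} .
$$

*Proof.* Let $t=2\beta\log(25/\alpha)$. If $t>1$, the claim follows from $\mathsf{Err}\le2$. Otherwise, apply Lemma 6 to $p$ and $b$. We have $F(b)\ge F(p)=\log L-\Gamma(p)$, and (7) for the tracker $\lambda_t$ gives $\max F_t\le\log L_t$. Thus

$$
\|p-b\|_1\le\frac8{\sqrt{\theta t}}\big(\log(L_t/L)+\Gamma(p)\big).
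$$

By (8) and Theorem 1, $\mathsf{Err}\le16\sqrt{t/\theta}$. The result follows since $16\sqrt2<23$. ∎

### E. Converse

We now show that confusion between a pair of targets forces an error. For $i\ne l$ and $j\ne k$, let

$$
q_{ijlk}=\mathbb P\big((i,j),(l,k)\in M\mid Z\big)\,\mathbb P\big((i,k),(l,j)\in M\mid Z\big).
$$

Put $Q=\sum q_{ijlk}^2$, summed over all such ordered quadruples. Counting only cycles of length four in Lemma 1(a) gives

$$
\gamma_{ij}\ge\sum_{l,k}q_{ijlk}.\tag{13}
$$

The analogous inequality holds for any weights.

**Lemma 7.** $\mathbb E\,Q\ge\theta^4\alpha^8n$.

*Proof.* For each $i$, let $l=l(i)$ attain the maximum in (1), and put $\omega_i=g_i/\Lambda$. Let $R(Y)$ be the posterior probability, given data $Y$, that $i$ and $l$ are both unmatched. Then $\mathbb E R(Z)=u_iu_l$. With $Y=Z\setminus\{z_j,z_k\}$,

$$
q_{ijlk}=(h_ih_l)(z_j)\,(h_ih_l)(z_k)\,R(Y)^2\,\frac{L(Y)^2}{L(Z)^2}.
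$$

By (10), $L(Y\cup\{z,z'\})/L(Y)\le\Lambda(z)\Lambda(z')/\theta^2$. Applying (2) twice, we obtain

$$
\mathbb E\sum_{j\ne k}\omega_i(z_j)\omega_i(z_k)q_{ijlk}\ge\theta^2\,\mathbb E[R(Z)^2]\Big(\int\frac{\omega_ih_ih_l}\Lambda\Big)^2\ge\theta^2\Big(\int\omega_i^2g_l\Big)^2\ge\theta^2A_{il}^4 .
$$

The last step is Cauchy–Schwarz, using $A_{il}=\int\omega_ig_l$ and $\int g_l\le1$.

The intensity of ordered pairs of distinct measurements is $\Lambda(z)\Lambda(z')-\sum_{i'}g_{i'}(z)g_{i'}(z')$. Hence

$$
\mathbb E\sum_{j\ne k}\omega_i(z_j)^2\omega_i(z_k)^2\le\Big(\int\omega_i^2\Lambda\Big)^2\le1 .
$$

Sum both displays over $i$, and note that $\sum_iA_{i,l(i)}^4\ge n\alpha^4$. Cauchy–Schwarz then gives $(\theta^2n\alpha^4)^2\le n\,\mathbb E\,Q$. ∎

**Theorem 3.** *For every model as in Section II-A,*

$$
\mathsf{Gap}+\phi(\mathsf{Err})\ge\frac{\theta^4\alpha^8}{15360}.
$$

*If the weights satisfy $h_i(z)/\lambda(z)\le B$ for all $i$ and $z$, then also*

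$$
\mathsf{Err}\ge\frac{\theta^4\alpha^8}{1+2B}.
$$

*Proof.* For $0<r\le1/4$, consider the weights $w'$ whose exact marginals are $x=rp$. They satisfy $w'_e\ge x_e$, and any four nodes are all unmatched with probability at least $1-4r$. Under these weights, the edges $(i,j)$ and $(l,k)$ are therefore both present with probability at least $r^2(1-4r)p_{ij}p_{lk}$.

For the original posterior, $q_{ijlk}^2\le p_{ij}p_{lk}p_{ik}p_{lj}$. So (13), applied to $w'$, shows that its residuals $\gamma'_e$ sum to at least $r^4(1-4r)^2Q$. By (5),

$$
\delta_e=-\log\Big(1-\frac{\gamma'_e}{x_e(1-x_e)}\Big)\ge\frac{\gamma'_e}{x_e}.
$$

Now $d\Gamma(rp)/dr=\sum_ep_e\delta_e$, and this is non-negative for all $r\le1$. Therefore

$$
\Gamma(p)\ge Q\int_0^{1/4}r^3(1-4r)^2dr=\frac Q{15360}.
$$

By (6) and (7), $\Gamma(p)\le\log L-F(b)+n\phi(\|p-b\|_1/n)$. Taking expectations and using Jensen's inequality and Lemma 7 proves the first bound.

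For the second, subtract (3) from (4) to get

$$
\gamma_{ij}\le|p_{ij}-b_{ij}|+B\big(|p_{i0}-b_{i0}|+|p_{0j}-b_{0j}|\big).
$$

The marginals at each node sum to at most one. By (13) and Lemma 1(a),

$$
Q\le\sum_e\gamma_e^2\le\sum_ep_e\gamma_e\le(1+2B)\|p-b\|_1 .
$$

Lemma 7 completes the proof. ∎

Theorems 1–3 together give the criterion.

**Corollary 1.** *Consider any sequence of models with $\theta$ bounded away from zero. Then $\mathsf{Err}+\mathsf{Gap}\to0$ if and only if $\alpha\to0$. If the weights are also uniformly bounded, then $\mathsf{Err}\to0$ if and only if $\alpha\to0$.*

The boundedness assumption cannot simply be dropped from the second statement. Take two targets with $g_1=g_2=g>0$ and $\lambda=\epsilon g$, and let $\epsilon\to0$. With probability tending to one there are at most two measurements. BP is exact if there are fewer than two. If there are two, symmetry and (3) make every $p_{ij}$ and $b_{ij}$ tend to $1/2$. Thus $\mathsf{Err}\to0$ although $\alpha\to\frac12\int g$, and the error appears only in the likelihood.

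### F. Interpretation of the criterion

Suppose that each measurement is labelled on its own, by drawing a source in proportion to the intensities at that point. Then $A_{il}$ is the probability that target $i$ produces a measurement labelled $l$. In particular, $\sum_lA_{il}\le1$. This leads to the following observations.

- Raising the clutter intensity, or lowering a common detection probability, reduces $\alpha$. This agrees with the better accuracy at low signal-to-noise ratio reported in [1].
- A target contributes little to $\alpha$ if it is rarely confused with others, or if its confusion is spread over many rivals. Error that persists per target requires many targets that are often confused with one particular neighbour.
- Small $\alpha$ does not mean that association is easy. Suppose that the detection probability is common, and each target is uniform over $N$ attribute cells of equal volume. Let each cell be shared by $S$ targets, with no two targets sharing more than one cell. Every target measurement then has $S$ candidates of equal weight. Nevertheless $\alpha\le1/(SN)$, so BP becomes exact as $N$ grows, at any clutter level.

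## IV. Relationship to other results

### A. Bethe permanent

The inequality $F(b)\le\log L$ in (7) is due to Gurvits [3] for permanents and to Lelarge [4] for partial matchings. Csikvári [11] used the correlation inequality behind Lemma 1(a) to compare vertex-transitive graphs with trees. The difference between the true and Bethe entropies is also the quantity bounded in [5] and [6], there for worst-case weights. Theorem 1 replaces the girth assumption of [6] by a statistical condition that can hold on complete bipartite graphs, and Theorem 2 adds control of the marginals.

Anari [12] and Narang and Perkins [13] exploit nearly isolated $2\times2$ blocks when the Bethe error is close to its maximum. Corollary 1 concerns the other end of the range. Under the model, pairs of targets decide whether any error per target remains.

### B. Correlation decay

Lemma 4 follows [7], the total influence bound of Chen, Liu and Vigoda [14], and the recursive coupling of Chen and Gu [15]. Kudria, Luo and Majid [16] give weighted versions of the contraction and the coupling. We use correlation decay only to compare two exact posteriors. The comparison with BP comes from Lemmas 3 and 6, which do not require tree-like neighbourhoods.

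### C. Planted matchings and permutation mixtures

Semerjian, Sicuro and Zdeborová [17] use BP to study planted matchings with independent edge weights. Geometric models have dependent weights. For these, Kunisky and Niles-Weed [18] analyse the most likely matching, and Fan, Wee and Yang [19] approximate the posterior in one dimension by exact computations on local windows.

Without clutter or missed detections, $A$ is the overlap matrix that Han and Niles-Weed [20] use to compare a permutation mixture with a product distribution (see also [21]). Here its off-diagonal entries are used to characterise the accuracy of BP.

## V. Gaussian tracks

Let $g_i=P_df_i$, where $0<P_d<1$ and $f_i$ is the density of $\mathcal N(\xi_i,I_d)$. Then we may take $\theta=1-P_d$. Let $r_i$ be the distance from $\xi_i$ to the nearest other track. Let $N_i(R)$ count the tracks within distance $R$ of $\xi_i$, including $i$ itself.

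**Lemma 8.** *For every clutter intensity and every $R>0$,*

$$
\max_{l\ne i}A_{il}\le\min\Big\{e^{-r_i^2/8},\ \big(e^{R^2}/N_i(R)\big)^{1/2}\Big\}.
$$

*Proof.* Put $J_{il}=\int f_if_l/\sum_{i'}f_{i'}$, so that $A_{il}\le J_{il}$. The first bound follows from $J_{il}\le\int\sqrt{f_if_l}=e^{-|\xi_i-\xi_l|^2/8}$.

For the second, $J_{il}\le\sqrt{J_{ii}J_{ll}}\le\sqrt{J_{ii}}$. Keep only the $N_i(R)$ nearby tracks in the denominator of $J_{ii}$. The arithmetic–harmonic mean inequality and $\int f_i^2/f_{i'}=e^{|\xi_i-\xi_{i'}|^2}$ then give $J_{ii}\le e^{R^2}/N_i(R)$. ∎

BP is therefore accurate if most tracks are either isolated or in a dense crowd. For random positions in high dimension, these two cases cover every spacing.

**Corollary 2.** *Let the known track positions $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,\tau^2I_d)$ vectors. There are absolute constants $c,C>0$ such that, for every $\tau>0$ and every clutter intensity,*

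$$
\mathbb E_\xi[\mathsf{Err}+\mathsf{Gap}]\le\frac C{1-P_d}\,e^{-c\min(d,\log n)} .
$$

*Proof.* Put $\kappa=\min(d,\log n)$ and $r^2=\kappa/200$. Condition on $\xi_i$, and let $v(R)$ be the prior probability of the ball of radius $R$ about it. Since $N_i(R)-1$ is binomial, $\mathbb E[1/N_i(R)\mid\xi_i]\le1/(nv(R))$. By Lemma 8,

$$
\mathbb E\Big[\max_{l\ne i}A_{il}\,\Big|\,\xi_i\Big]\le\min\Big\{e^{-r^2/8}+nv(r),\ \Big(\frac{e^{R^2}}{nv(R)}\Big)^{1/2}\Big\}.\tag{14}
$$

First suppose that $\tau^2\ge6r^2/d$. By symmetry, $v(R)$ is proportional to

$$
\int_{|y|\le R}e^{-|y|^2/(2\tau^2)}\cosh(\xi_i^Ty/\tau^2)\,dy .
$$

Rescaling $y$ gives $v(2r)\ge2^de^{-3r^2/(2\tau^2)}v(r)\ge e^{0.4d}v(r)$. Take $R=2r$ and use $\min(a,a')\le(a\,a'^2)^{1/3}$. The right side of (14) is then at most

$$
e^{-r^2/8}+e^{(4r^2-0.4d)/3}\le e^{-\kappa/1600}+e^{-d/8}.
$$

Now suppose that $\tau^2<6r^2/d$. The chi-squared Chernoff bound gives $\mathbb P(|\xi_i|>2\tau\sqrt d)\le(4e^{-3})^{d/2}\le e^{-0.8d}<1/2$. Outside this event, $R=4\tau\sqrt d$ satisfies $v(R)\ge1/2$ and $R^2\le0.48\log n$. By (14),

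$$
\mathbb E\max_{l\ne i}A_{il}\le e^{-0.8d}+\sqrt2\,n^{-0.26}.
$$

In both cases, $\mathbb E_\xi\,\alpha\le3e^{-\kappa/1600}$. Theorems 1 and 2 bound $\mathsf{Err}+\mathsf{Gap}$ by an absolute constant times $\alpha^{1/5}/\theta$. Jensen's inequality completes the proof. ∎

## VI. Conclusion

For a correctly specified single-scan model with missed detections, the pairwise confusion $\alpha$ determines whether BP is asymptotically exact. It bounds the expected error from above and below, regardless of the number of targets or the size of the weights.

Three questions remain open. The upper and lower bounds have different exponents in $\alpha$, and the sharp ones are unknown. The guarantee deteriorates as $\theta\to0$, so certain detection is not covered. Finally, the analysis assumes that the track priors are correct, whereas a recursive tracker inherits approximate priors from earlier scans.
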